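\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{When is equispaced sampling exactly optimal for computing the Fourier transform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier transform of a function $f$ is usually computed from equispaced samples. We compare this method with all deterministic methods based on point values, in the worst case and in the maximum norm on a frequency interval $[-V,V]$.

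Suppose that $|\hat f|$ has a completely monotone majorant which is integrable at infinity. We determine the smallest possible aliasing error exactly. For $V>0$, no sampling set of upper density at most $P$ does better than the grid $P^{-1}\Z$ followed by a frequency cut-off. The analogous statement holds for Fourier coefficients and every number $n\ge2$ of samples.

For $|\hat f(v)|\le d\,(1+|v|)^{-b}$, $b>1$, and $n$ samples on the real line, we find the minimal error up to a factor $1+o(1)$ in two situations. In the first, $f$ has compact support or exponential decay. In the second, $f$ has polynomial decay and $V$ is small compared with the sampling rate. In both, equispaced sampling attains the minimum asymptotically. The restriction on $V$ in the second situation cannot be dropped: for $V=\infty$ and large $b$, nonequispaced nodes save a fixed proportion of the samples.

\smallskip
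\noindent AMS \emph{Subject Classifications}: 42A38, 41A55, 65T50, 94A20
\end{abstract}

\section{Introduction}

The standard approximation of the Fourier transform
$$
\hat f(v)=\int_\R f(x)\,\e^{-2\pi\ii xv}\dd x\,,\quad v\in\R\,,
$$
is the trigonometric sampling polynomial
\begin{equation}\label{eq:s}
s_{P,L}(v):=\frac1P\sum_{-n/2<j\le n/2}f\Big(\frac jP\Big)\,\e^{-2\pi\ii jv/P}\,,\qquad n=LP\in\mathbb N\,,
\end{equation}
with sampling rate $P>0$ and window length $L>0$. It can be evaluated by an FFT or, at arbitrary frequencies, by an NFFT. Following M.~Ehler, K.~Gr\"ochenig, and A.~Klotz \cite{EGK}, D.~Potts and M.~Tasche \cite{PT} estimated its error under pointwise decay conditions. For $|f(x)|\le c\,(1+|x|)^{-a}$ and $|\hat f(v)|\le d\,(1+|v|)^{-b}$ with $a,b>1$, they obtained
\begin{equation}\label{eq:PT}
\max_{|v|\le P/2}|\hat f(v)-s_{P,L}(v)|\le 2d\,(2^b-1)\,\zeta(b)\,P^{-b}+2c\,(2^a-1)\,\zeta(a)\,L^{1-a}\,.
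\end{equation}
The two terms account for aliasing and truncation. Such a bound does not tell us how much of the error is unavoidable. One might hope to weaken aliasing by irregular nodes, to reach further into the tails by graded nodes, or to cancel errors by complex weights.

We therefore admit every deterministic \emph{algorithm} which reads values of $f$ at real points, possibly chosen adaptively, and returns a function $\mathcal Af$. Its \emph{error} on a class $\K$ and a band $[-V,V]$, $0\le V\le\infty$, is
$$
\sup_{f\in\K}\ \sup_{|v|\le V}\,|\hat f(v)-\mathcal Af(v)|\,.
$$
By $e_n$ we denote the infimum of this error over all algorithms with at most $n$ samples. We ask two questions:
\begin{enumerate}
\item Can any sampling set of the same density produce less aliasing than the grid?
\item What is $e_n$, and does \eqref{eq:s} attain it?
\end{enumerate}

Our answers are as follows.
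\begin{enumerate}[label=(C\arabic*)]
\item Let $w$ be even, completely monotone on $(0,\infty)$, and integrable at infinity. On the class $|\hat f|\le w$ and for $V>0$, the least error among all sampling sets of upper density at most $P$ is \emph{exactly}
\begin{equation}\label{eq:E}
E_P(V):=\sup_{0\le v\le V}\min\{w(v),\,\Delta_P(v)\}\,,\qquad
\Delta_P(v):=\sum_{l\in\Z\setminus\{0\}}w(v+lP)\,.
\end{equation}
The grid attains it (Theorem~\ref{Thm:line}). For periodic functions the corresponding formula holds for every $n\ge2$. If $\Delta_n(V)<w(V)$, then equispaced nodes are the only optimal ones (Theorem~\ref{Thm:periodic}).

\item Let $|\hat f(v)|\le d\,(1+|v|)^{-b}$, and let $f$ have compact support or exponential decay. Then \eqref{eq:s}, set to zero above an explicit frequency smaller than $P/2$, has error $(1+o(1))\,e_n$ on every band, including the whole real line (Theorem~\ref{Thm:fast}).

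\item On the class of \eqref{eq:PT}, and for fixed $V$ or more generally $V=o(n^{(a-1)/(a+b-1)})$,
$$
e_n\sim\Big(\frac1{a-1}+\frac1b\Big)\,(2^ac)^{\frac b{a+b-1}}\,\big(2b\,\zeta(b)\,d\big)^{\frac{a-1}{a+b-1}}\;n^{-\frac{(a-1)b}{a+b-1}}\,.
$$
Again \eqref{eq:s} attains this value (Theorem~\ref{Thm:poly}). Here $\sim$ means that the quotient tends to $1$.

\item On the same class, but with $V=\infty$ and $b\ge b_0(a)$, equispaced nodes are \emph{not} asymptotically optimal, whatever reconstruction is used (Theorem~\ref{Thm:counter}).
\end{enumerate}

Section~\ref{sec:lit} describes earlier work. Section~\ref{sec:alias} treats pure aliasing and proves (C1). Section~\ref{sec:n} adds truncation and proves (C2)--(C4). Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} states what remains open.

\section{Literature review}\label{sec:lit}

\subsection{Error bounds for particular methods}

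Euclidean error bounds for \eqref{eq:s} are proved in \cite{EGK} and uniform ones in \cite{PT}. The lower bound in \cite{PT} concerns the order in $L$ of the method \eqref{eq:s} itself. Discrete trigonometric transforms are treated in \cite{PPT}. D.~Potts and L.~Weidensager \cite{PW} estimate the error of a method with nonequispaced samples on a bounded band.

\subsection{Optimal nodes}

For bandlimited functions, H.\,J.~Landau \cite{La} showed that stable sampling requires the Nyquist density. Theorem~\ref{Thm:line} is an exact statement in the same spirit for functions which are not bandlimited.

Exact optimality of nodes is a classical subject in quadrature, which is the case $V=0$. The rectangle rule is optimal on periodic Sobolev classes of integer order, by work of V.\,P.~Motornyi, A.\,A.~Ligun, and A.\,A.~Zhensykbaev; see \cite{Zh}. V.\,F.~Babenko \cite{Ba} extended this to rearrangement invariant sets of derivatives. The special case $V=0$, $w(k)=|k|^{-b}$, $b$ even, of Theorem~\ref{Thm:periodic} is close to his result, and we claim no novelty for it. Translation invariance of a class does not by itself make the rectangle rule optimal \cite{Os}.

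For nonzero frequencies, optimal orders in Sobolev spaces on $\R$ are given in \cite{NUWZ}. The closest exact result known to us is due to S.~Zhang and E.~Novak \cite{ZN}. They show that equispaced nodes are optimal for the $k$th Fourier coefficient in $H^1([0,1])$ if $n\ge2.7\,|k|+1$. A recent survey of optimal sampling is \cite{KU}.

\subsection{Origin of the tools}

Blaschke products are standard test functions for quadrature of analytic functions; see \cite{Su}. Solving an extremal problem for exponentials and then integrating over the parameter is familiar from \cite{CV,CK}. Lemma~\ref{Lem:hilbert} is modelled on the estimate $\operatorname{rank}(a_{jk})\ge\sum_j|a_{jj}|/\sum_k|a_{jk}|$ of K.~Fan and A.\,J.~Hoffman \cite{FH}. Sums of convolution squares were used for quadrature lower bounds in Hilbert spaces by D.~Krieg and J.~Vyb\'\i ral \cite{KV}.

\subsection{What is new}

The exact results quoted above rely on splines, and hence on integer smoothness. Ours concern the pointwise classes of \cite{EGK,PT}. They hold for every real $b>1$, cover whole frequency bands, and in (C3) capture aliasing and truncation together. Two constructions make this possible. The first composes a Blaschke product with a map onto a half-plane, so that positivity bounds \emph{each} Fourier coefficient separately. The second produces a function vanishing at arbitrary nodes for which the size and the spectrum are both controlled without loss in the constant.

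\section{The minimal aliasing error}\label{sec:alias}

We call $w$ \emph{admissible} if
$$
w(v)=\int_{(0,\infty)}\e^{-2\pi t|v|}\dd\mu(t)
$$
with a positive measure $\mu\ne0$, if $w(v)<\infty$ for $v\neq0$, and if $\int_1^\infty w<\infty$. The value $w(0)=\infty$ is allowed. By Bernstein's theorem these are the functions of (C1). Examples are $|v|^{-b}$ and $(1+|v|)^{-b}$ for $b>1$, and $\e^{-s|v|^\beta}$ for $s>0$, $0<\beta\le1$. For $0\le v<P$ we have
\begin{equation}\label{eq:Delta}
\Delta_P(v)=\int 2\cosh(2\pi tv)\sum_{l\ge1}\e^{-2\pi ltP}\dd\mu(t)\,,
\end{equation}
so that $\Delta_P$ is continuous and increasing on $[0,P)$.

All our classes satisfy $0\in\K=-\K$. For a set $X$ of nodes put
$$
R(X):=\sup\big\{|\hat f(v)|:\ |v|\le V,\ f\in\K,\ f|_X=0\big\}\,.
$$
Suppose that an algorithm, applied to the zero function, reads only points of $X$. Then it returns the same output for $f$ and $-f$ whenever $f|_X=0$. Hence its error is at least $R(X)$, and
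\begin{equation}\label{eq:fool}
e_n\ge\inf_{\#X=n}R(X)\,.
\end{equation}

\subsection{An inequality for power sums}

\begin{lemma}\label{Lem:disc}
Let $|z_1|=\dots=|z_n|=1$ and $0<q<1$. Then there are numbers $h_m$, depending continuously on $q$, such that $|h_m|\le1$ for all $m\ge1$, $|h_m|<1$ for $m<n$, and
$$
\sum_{m\ge1}h_m\,q^mz_j^m=\frac{q^n}{1-q^n}\,,\qquad j=1,\dots,n\,.
$$
\end{lemma}

\begin{proof}
Put
$$
B(z):=\prod_{j=1}^n\frac{q-\bar z_jz}{1-q\bar z_jz}\,,\qquad
A:=\frac{q^n-B}{1-q^nB}\,,\qquad
\frac{A(z)}{1-A(z)}=:\sum_{m\ge1}h_mz^m\,.
$$
Then $A$ is a Blaschke product of degree $n$ with $A(0)=0$ and $A(qz_j)=q^n$. This gives the identity.

The function $(1+A)/(1-A)=1+2\sum_m h_mz^m$ has positive real part in the unit disc. By the Herglotz representation, $h_m=\int\bar\xi^{\,m}\dd\nu(\xi)$ with a probability measure $\nu$ on the unit circle. Hence $|h_m|\le1$, which is Carath\'eodory's lemma. If $|h_m|=1$, then $\nu$ is carried by at most $m$ points. In that case $(1+A)/(1-A)$ is rational of degree at most $m$, so that $m\ge n$.
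\end{proof}

Multiplying the identity by $\lambda_j$ and summing over $j$, we obtain:

\begin{corollary}\label{Cor:power}
Let $S_m=\sum_{j=1}^n\lambda_jz_j^m$ with $|z_j|=1$, $\lambda_j\in\mathbb C$, and $S_0=1$. Then
$$
\sum_{m\ge1}q^m\,|S_m|\ge\frac{q^n}{1-q^n}\,,\qquad 0<q<1\,.
$$
Equality for one $q$ implies $S_1=\dots=S_{n-1}=0$.
\end{corollary}

\subsection{Periodic functions}

In this subsection, $\K$ consists of the continuous $1$-periodic functions whose Fourier coefficients satisfy $|c_k(f)|\le w(k)$, $k\in\Z$. In the definitions of $e_n$ and $R(X)$, the values $\hat f(v)$ are replaced by $c_k(f)$, $|k|\le V$.

\begin{theorem}\label{Thm:periodic}
Let $w$ be admissible, $n\ge2$, and $V\in\mathbb N_0\cup\{\infty\}$. Then
$$
e_n=\max_{0\le k\le V}\min\{w(k),\,\Delta_n(k)\}\,.
$$
This error is attained by returning $\frac1n\sum_{j=1}^nf(j/n)\,\e^{-2\pi\ii jk/n}$ if $\Delta_n(k)<w(k)$, and $0$ otherwise.

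If $V<\infty$ and $\Delta_n(V)<w(V)$, then $R(X)>e_n$ for every set $X\subset\R/\Z$ of $n$ points which is not equispaced.
\end{theorem}

\begin{proof}
The discrete Fourier coefficient equals $\sum_{l}c_{k+ln}(f)$. This gives the upper bound.

\emph{Step 1: rescaling.} Let $X=\{x_1,\dots,x_n\}$ and $0\le k\le V$. Let $f$ be continuous with $f|_X=0$ and $|c_m(f)|\le w(m)$ for $|m|>k$. We claim that
\begin{equation}\label{eq:rescale}
R(X)\ge\min\{w(k),\,|c_k(f)|\}\,.
\end{equation}
Put $\gamma:=\max_{|m|\le k}|c_m(f)|/w(m)$. If $\gamma\le1$, then $f\in\K$. Otherwise $f/\gamma\in\K$, and $|c_m(f/\gamma)|=w(m)\ge w(k)$ for some $|m|\le k$. In both cases \eqref{eq:rescale} follows.

\emph{Step 2: the lower bound.} For $k_0=\lceil n/2\rceil$ we have $\Delta_n(k_0)\ge w(n-k_0)\ge w(k_0)$. Since $w$ decreases, it suffices to consider $k\le k_0<n$. Apply Lemma~\ref{Lem:disc} with $z_j=\e^{2\pi\ii x_j}$ and $q=\e^{-2\pi t}$. The function
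$$
g_t(x):=\frac{q^n}{1-q^n}-\sum_{m\ge1}h_m\,q^m\,\e^{2\pi\ii mx}
$$
vanishes on $X$. For $T>0$, so does
$$
f(x):=\e^{2\pi\ii kx}\int_{(0,T]}\big(q^k\,g_t(x)+q^{-k}\,\overline{g_t(x)}\big)\dd\mu(t)\,.
$$
The integral defines a continuous function, because $|g_t|\le2q/(1-q)$ and $\sum_{m\ge1}w(m)<\infty$. For $|m|>k$ we get $|c_m(f)|\le\int q^{|m|}\dd\mu=w(m)$. By \eqref{eq:Delta}, $c_k(f)\to\Delta_n(k)$ as $T\to\infty$. Now \eqref{eq:rescale} and \eqref{eq:fool} give the formula for $e_n$.

\emph{Step 3: uniqueness.} If $\Delta_n(V)<w(V)$, then $V<n/2$ and $e_n=\Delta_n(V)$. Suppose that $R(X)\le e_n$. By \eqref{eq:rescale}, every trigonometric polynomial $f$ which vanishes on $X$ satisfies
$$
|c_V(f)|\le e_n\max_{|m|>V}|c_m(f)|/w(m)\,.
$$
By the Hahn--Banach theorem there are $\beta_m$ with $\sum_{|m|>V}w(m)\,|\beta_m|\le e_n$ such that the functional $c_V(f)-\sum_{|m|>V}\beta_mc_m(f)$ annihilates these polynomials. On trigonometric polynomials it is therefore a linear combination of the values $f(x_j)$.

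Apply this functional to $\e^{2\pi\ii(V+m)x}$. We obtain power sums $S_m=\sum_j\lambda_jz_j^m$ with $S_0=1$, with $S_m=0$ for $-2V\le m<0$, and with $S_m=-\beta_{V+m}$ for all other $m$. Thus
$$
\int\Big(q^V\sum_{m\ge1}q^m|S_m|+q^{-V}\sum_{m\ge1}q^m|S_{-m}|\Big)\dd\mu\le\Delta_n(V)=\int(q^V+q^{-V})\,\frac{q^n}{1-q^n}\dd\mu\,.
$$
Corollary~\ref{Cor:power}, applied to the $z_j$ and to the $\bar z_j$, forces $S_m=0$ for $0<|m|<n$. Write $\prod_j(z-z_j)=\sum_{k=0}^n\gamma_kz^k$. Then $0=\sum_k\gamma_kS_{k-i}=\gamma_i$ for $0<i<n$. Hence the $z_j$ are the roots of $z^n+\gamma_0$, and $X$ is equispaced.
\end{proof}

\subsection{Functions on the real line}

Now let $\K(w):=\{f\in C(\R)\cap L^1(\R):\ |\hat f|\le w\}$. We write
$$
p_y(x):=\frac y{\pi\,(x^2+y^2)}\,,\qquad \hat p_y(\xi)=\e^{-2\pi y|\xi|}\,,
$$
for the Poisson kernel. The next lemma transfers Lemma~\ref{Lem:disc} to a half-plane. A damping factor $\varrho$ keeps the test function bounded independently of the nodes.

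\begin{lemma}\label{Lem:half}
Let $0<t\le y$ and $0<\varrho<1$. Let $\emptyset\ne X\subset\R$ satisfy $\sum_{x\in X}p_y(x)\le D<\infty$. Then there is a function $g_t$, jointly continuous in $t$ and its argument, which vanishes on $X$ and satisfies
\begin{gather*}
|g_t|\le\frac4{1-\varrho}\,p_y\,,\qquad
\hat g_t(0)\ge\sum_{l\ge1}\varrho^l\,\e^{-2\pi ltD(1+t/y)}\,,\\
|\hat g_t(\xi)|\le\e^{-2\pi t\xi}\,\mathbf 1_{(0,\infty)}(\xi)+\frac{\e^{-2\pi y|\xi|}}{1-\varrho}\,,\qquad \xi\in\R\,.
\end{gather*}
\end{lemma}

\begin{proof}
Let
$$
B(z):=\prod_{x\in X}\epsilon_x\,\frac{z-x}{z-x+2\ii t}
$$
be the Blaschke product of the half-plane $\operatorname{Im}z>-t$ with zeros $X$. The unimodular constants $\epsilon_x$ are chosen so that each factor is positive at $\ii y$. Since $\sum_{x\in X}(1+x^2)^{-1}<\infty$, the product converges and is holomorphic near the closed half-plane. For $q:=B(\ii y)\in(0,1)$ we have
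\begin{equation}\label{eq:q}
\log\frac1q=\frac12\sum_{x\in X}\log\Big(1+\frac{4t\,(y+t)}{x^2+y^2}\Big)\le2\pi tD\,\Big(1+\frac ty\Big)\,.
\end{equation}
Define
$$
A:=\frac{q-B}{1-qB}\,,\quad H:=\frac{\varrho A}{1-\varrho A}\,,\quad h:=\frac{\varrho q}{1-\varrho q}\,,\quad
g_t(z):=p_{y+t}(z+\ii t)\,\big(h-H(z)\big)\,.
$$
On the closed half-plane we have $|H|\le\varrho/(1-\varrho)$ and $1+2\operatorname{Re}H\ge0$. Further $H(\ii y)=0$, and $H=h$ on $X$. Hence $g_t|_X=0$. The bound for $|g_t|$ on $\R$ follows from
$$
p_{y+t}(z+\ii t)=\frac{y+t}{\pi\,(z-\ii y)\,(z+\ii y+2\ii t)}\,.
$$

Put $p:=p_{y+t}$ and $G(z):=p(z)\,H(z-\ii t)$. Moving the line of integration to $\operatorname{Im}z=-t$ gives
$$
\hat g_t(\xi)=\e^{-2\pi t\xi}\,\big(h\,\hat p(\xi)-\hat G(\xi)\big)\,.
$$
The zero of $H$ cancels the pole of $p$ in the upper half-plane. So $G$ is holomorphic there and of order $|z|^{-2}$, whence $\hat G(\xi)=0$ for $\xi\le0$. For such $\xi$ we get $\hat g_t(\xi)=h\,\e^{-2\pi y|\xi|}$. In particular $\hat g_t(0)=h$, and \eqref{eq:q} gives the stated lower bound.

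The function $p+G+\overline G$ is nonnegative on $\R$ and has integral $1$. For $\xi>0$ its Fourier transform is $\hat p(\xi)+\hat G(\xi)$, which therefore has modulus at most $1$. Hence
$$
|\hat g_t(\xi)|\le\e^{-2\pi t\xi}\big(1+(1+h)\,\hat p(\xi)\big)\,,\qquad \xi>0\,.
$$
Since $1+h\le1/(1-\varrho)$, the last assertion follows.
\end{proof}

We now superpose these functions, with the sampling rate normalized to $P=1$.

\begin{lemma}\label{Lem:mix}
Let $w$ be admissible and $0<\eps<1$. Assume that $V>0$ or $w(0)=\infty$. Then there are constants $C$, $y_0$, and $D>1$ with the following property. If $y\ge y_0$, $X\neq\emptyset$, and $\sum_{x\in X}p_y(x)\le D$, then some $F\in\K(w)$ satisfies
$$
F|_X=0\,,\qquad |F|\le C\,p_y\,,\qquad \sup_{|\xi|\le V}|\hat F(\xi)|\ge(1-2\eps)\,E_1(V)\,.
$$
\end{lemma}

\begin{proof}
Write $E=E_1(V)$. As $\Delta_1(\frac12)>w(\frac12)$, only $v\le\frac12$ matters in \eqref{eq:E}. If $V>0$, choose by continuity $0\le v<\theta\le\min\{V,\frac12\}$ with
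$$
\min\{w(\theta),\,\Delta_1(v)\}>(1-\eps)\,E\,.
$$
If $V=0$, put $v=0$. By \eqref{eq:Delta} and monotone convergence, we can fix $\varrho<1$, $D>1$, $T>0$, and $y_0\ge T$ such that
$$
\int_{(0,T]}2\cosh(2\pi tv)\sum_{l\ge1}\varrho^l\,\e^{-2\pi ltD(1+T/y_0)}\dd\mu(t)>(1-\eps)\,E\,.
$$
Let $C:=\frac8{1-\varrho}\int_{(0,T]}\cosh(2\pi tv)\dd\mu(t)$. If $V=0$, we now choose $\theta>0$ with $w(\theta)\ge C$.

With the functions of Lemma~\ref{Lem:half}, put
$$
f(x):=\e^{2\pi\ii vx}\int_{(0,T]}\big(\e^{-2\pi tv}\,g_t(x)+\e^{2\pi tv}\,\overline{g_t(x)}\big)\dd\mu(t)\,.
$$
Then $f|_X=0$, $|f|\le Cp_y$, and $\hat f(v)>(1-\eps)E$. For $\xi>v$, and likewise for $\xi<0$, exactly one of the two indicator terms from Lemma~\ref{Lem:half} contributes to the bound for the integrand of $\hat f(\xi)$. Its contribution is $\e^{-2\pi t|\xi|}$. Hence
$$
|\hat f(\xi)|\le w(\xi)+C\,\e^{-2\pi y(1-v/\theta)|\xi|}\,,\qquad|\xi|\ge\theta\,.
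$$
Since $w(\xi)\ge\mu((0,T])\,\e^{-2\pi T|\xi|}$, the right-hand side is at most $(1+\eps)\,w(\xi)$ once $y_0$ is large enough. Put
$$
\gamma:=\max\Big\{1+\eps,\ \max_{|\xi|\le\theta}\frac{|\hat f(\xi)|}{w(\xi)}\Big\}\,,\qquad F:=f/\gamma\in\K(w)\,.
$$
If $\gamma=1+\eps$, then $\hat F(v)\ge(1-2\eps)E$. This is always the case for $V=0$, because $|\hat f|\le C\le w(\theta)$. Otherwise $|\hat F(\xi)|=w(\xi)\ge w(\theta)>(1-\eps)E$ for some $|\xi|\le\theta\le V$.
\end{proof}

\begin{theorem}\label{Thm:line}
Let $w$ be admissible, $P>0$, and $0<V\le\infty$. Let $X\subset\R$ satisfy
$$
\limsup_{r\to\infty}\frac{\#(X\cap[-r,r])}{2r}\le P\,.
$$
Then every algorithm which uses only $f|_X$ has error at least $E_P(V)$ on $\K(w)$. For $X=P^{-1}\Z$, a linear algorithm attains this error.
\end{theorem}

\begin{proof}
For $f\in\K(w)$, the function $\sum_l\hat f(v+lP)$ is continuous and $P$-periodic. Its Fourier series is $\frac1P\sum_jf(j/P)\,\e^{-2\pi\ii jv/P}$, so it is obtained from the samples by Fej\'er summation. Return this function where $\Delta_P(v)<w(v)$, and $0$ elsewhere. The error is at most $E_P(V)$.

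For the lower bound we may assume $X\ne\emptyset$ and, after a dilation, $P=1$. We have
$$
\sum_{x\in X}p_y(x)=\int_0^\infty\#(X\cap[-r,r])\,|p_y'(r)|\dd r\,,\qquad \int_0^\infty2r\,|p_y'(r)|\dd r=1\,.
$$
Since $p_y(0)\to0$, the upper limit of the sum as $y\to\infty$ is at most $1$. Thus Lemma~\ref{Lem:mix} applies for large $y$ and gives $R(X)\ge(1-2\eps)E_1(V)$ for every $\eps$.
\end{proof}

\section{The minimal error for $n$ samples}\label{sec:n}

From now on, $w(v)=d\,(1+|v|)^{-b}$ with $d>0$ and $b>1$, and
$$
\K=\{f\in C(\R):\ |f|\le\omega,\ |\hat f|\le w\}\,.
$$
As in \cite{PT}, we consider three majorants, with $c,M,r,\alpha>0$ and $a>1$:
$$
\text{(S)}\ \ \omega=c\,\mathbf 1_{(-M/2,\,M/2)}\,,\qquad
\text{(E)}\ \ \omega(x)=c\,\e^{-r|x|^\alpha}\,,\qquad
\text{(P)}\ \ \omega(x)=c\,(1+|x|)^{-a}\,.
$$
For $0\le\theta<1$ put
$$
Z_b(\theta):=\sum_{l\in\Z\setminus\{0\}}|\theta+l|^{-b}\,.
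$$
This function increases from $Z_b(0)=2\zeta(b)$. Let $\theta_b\in(0,\frac12)$ be the unique solution of $Z_b(\theta)=\theta^{-b}$.

For $f\in\K$ and $|v|<P$, the Poisson summation formula gives
\begin{equation}\label{eq:upper}
|\hat f(v)-s_{P,L}(v)|\le d\,Z_b\Big(\frac{|v|}P\Big)P^{-b}+\frac2P\,\omega\Big(\frac L2\Big)+2\int_{L/2}^\infty\omega(x)\dd x\,.
\end{equation}
Here the first term bounds $\sum_{l\ne0}|\hat f(v+lP)|$, and the other two bound $\frac1P\sum_{|j|\ge n/2}|f(j/P)|$. We shall also use the elementary inequality
\begin{equation}\label{eq:elem}
\min\{Q,\,d\,|v|^{-b}\}\le\big(1+(Q/d)^{1/b}\big)^b\,w(v)\,,\qquad Q>0\,.
\end{equation}

\subsection{Compact support and exponential decay}

\begin{theorem}\label{Thm:fast}
Let $L=M$ in case \textup{(S)} and $L=2\,(b\,r^{-1}\log n)^{1/\alpha}$ in case \textup{(E)}, and put $P=n/L$. Let $V=V_n\in[0,\infty]$ satisfy $V/P\to\theta\in[0,\infty]$. Then
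$$
e_n\sim d\,Z_b\big(\min\{\theta,\theta_b\}\big)\,P^{-b}\qquad(n\to\infty)\,.
$$
The algorithm which returns $s_{P,L}(v)$ for $|v|\le\theta_bP$, and $0$ otherwise, has error $(1+o(1))\,e_n$.
\end{theorem}

\begin{proof}
The last two terms of \eqref{eq:upper} vanish in case (S). In case (E) they are $\mathcal O(L\,n^{-b})=o(P^{-b})$. For $|v|>\theta_bP$ we have $|\hat f(v)|\le d\,Z_b(\theta_b)\,P^{-b}$. This proves the upper bound.

For the lower bound fix $0<\eps<\frac12$, and let $\#X=n$. All estimates below are uniform in $X$. Put
$$
P':=(1+3\eps)P\,,\qquad\theta':=\frac{\min\{\theta,\theta_b\}}{1+4\eps}\,,\qquad y:=\frac n{\log n}\,.
$$
The function $x_0\mapsto\sum_{x\in X}p_y(P'x-x_0)$ has integral $n$. So it is at most $1$ at some $x_0\in[-n/2,n/2]$. Apply Lemma~\ref{Lem:mix} to the set $P'X-x_0$, the majorant $|\xi|^{-b}$, and the band $[-\theta',\theta']$. For large $n$ we obtain a function $F$ which vanishes on this set and satisfies
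$$
|F|\le Cp_y\,,\qquad|\hat F(\xi)|\le\Omega(\xi):=\min\{C,|\xi|^{-b}\}\,,\qquad
\max_{|\xi|\le\theta'}|\hat F(\xi)|\ge(1-2\eps)\,Z_b(\theta')\,.
$$

Choose $\eta\in C_c^\infty(-1,1)$ with $\hat\eta\ge0$ and $\eta(0)=1$, and put $F_1(x):=\eta\big(\frac x{\eps n}\big)F(x)$. Since $y=o(n)$,
$$
\|\hat F_1-\hat F\|_\infty\le C\int_\R\Big|1-\eta\Big(\frac{xy}{\eps n}\Big)\Big|\,p_1(x)\dd x=o(1)\,.
$$
Moreover, $\Omega(\xi-s)\le(1+C^{1/b}|s|)^b\,\Omega(\xi)$ and $\int\hat\eta=1$ imply $|\hat F_1|\le(1+o(1))\,\Omega$. Define
$$
f(x):=(1-\eps)\,d\,(P')^{1-b}\,F_1(P'x-x_0)\,.
$$
Then $f|_X=0$ and $|\hat f(v)|=(1-\eps)\,d\,(P')^{-b}\,|\hat F_1(v/P')|$. By \eqref{eq:elem}, $|\hat f|\le w$ for large $n$.

The support of $f$ lies in $|x|\le\kappa L/2$, where $\kappa=\frac{1+2\eps}{1+3\eps}<1$. Further $|f|=\mathcal O(n^{-b}L^{b-1}\log n)$. On this support, $\omega=c$ in case (S) and $\omega\ge c\,n^{-b\kappa^\alpha}$ in case (E). Hence $f\in\K$ for large $n$. As $\theta'P'\le V$ for large $n$, we conclude that
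$$
R(X)\ge(1-\eps)\,\big(1-2\eps-o(1)\big)\,d\,Z_b(\theta')\,(P')^{-b}\,.
$$
Use \eqref{eq:fool}, and let first $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Polynomial decay}

In case (P) the truncation error is as large as the aliasing error. The condition $|f|\le\omega$ must then be met with the exact constant, and the pointwise bound of Lemma~\ref{Lem:half} is too crude for this. We use a second construction. For $\varphi\ge0$ write
$$
\varphi^\star(s):=\int_\R\varphi(\xi)\,\varphi(\xi+s)\dd\xi\,.
$$

\begin{lemma}\label{Lem:hilbert}
Let $\tau$ be an even positive measure with $\int w\dd\tau<\infty$ which dominates a positive multiple of Lebesgue measure. Let $\varphi>0$ decay exponentially, with $\int\varphi=1$ and $\varphi(\xi+s)\le\e^{K|s|}\varphi(\xi)$ for all $\xi,s$. Let $\chi$ be a Schwartz function such that $\hat\chi$ has compact support, and put
$$
\Lambda:=\|\chi\|_\infty+\int_\R(\e^{K|s|}-1)\,|\hat\chi(s)|\dd s\,.
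$$
Then for each set $X$ of $n$ points there is a Schwartz function $U$ with
$$
0\le U\le|\chi|^2\,,\qquad U=|\chi|^2\ \text{ on }X\,,\qquad\int|\hat U|\dd\tau\le n\,\Lambda^2\int\varphi^\star\dd\tau\,.
$$
\end{lemma}

\begin{proof}
Put $\Phi(\xi):=\int\varphi(\xi+s)\dd\tau(s)$ and $m:=\varphi/\Phi$. As $\Phi$ is bounded below, $m$ decays exponentially. Also $m(\xi+s)\le\e^{2K|s|}\,m(\xi)$.

Let $\mathcal H$ be the Hilbert space of functions $u$ with $\|u\|^2:=\int|\hat u|^2/m<\infty$. Its elements are smooth, and all their derivatives are bounded. Its reproducing kernel $k_x$ satisfies $\|k_x\|^2=D:=\int m$ for all $x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H1}
1=\Big(\int\varphi\Big)^2\le\int m\,\int\varphi\,\Phi=D\int\varphi^\star\dd\tau\,.
\end{equation}

Next, integrate
$$
2\,|\hat u(\xi)|\,|\hat u(\xi+s)|\le|\hat u(\xi)|^2\,\frac{\varphi(\xi+s)}{\varphi(\xi)}+|\hat u(\xi+s)|^2\,\frac{\varphi(\xi)}{\varphi(\xi+s)}
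$$
with respect to $\mathrm d\xi\dd\tau(s)$. Since $\tau$ is even, each term on the right contributes $\|u\|^2$. Hence
\begin{equation}\label{eq:H2}
\int\big|\widehat{|u|^2}\big|\dd\tau\le\|u\|^2\,,\qquad u\in\mathcal H\,.
\end{equation}

Write $\hat u=\sqrt m\,q$, so that $\|q\|_2=\|u\|$. Then
$$
\frac{\widehat{\chi u}(\xi)}{\sqrt{m(\xi)}}=(\hat\chi*q)(\xi)+\int_\R\hat\chi(s)\bigg(\sqrt{\frac{m(\xi-s)}{m(\xi)}}-1\bigg)q(\xi-s)\dd s\,.
$$
The bracket has modulus at most $\e^{K|s|}-1$. Plancherel's theorem for the first term and Young's inequality for the second give
\begin{equation}\label{eq:H3}
\|\chi u\|\le\Lambda\,\|u\|\,.
\end{equation}

Finally, let $u_1,\dots,u_n$ be an orthonormal basis of the span of $\{k_x:x\in X\}$. Then $\sum_i|u_i(x)|^2$ is the squared norm of the projection of $k_x$ onto this span. It is at most $D$ everywhere and equals $D$ on $X$. By \eqref{eq:H1}--\eqref{eq:H3}, the function $U:=D^{-1}\sum_i|\chi u_i|^2$ has the required properties.
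\end{proof}

The lemma is sharp for our purpose because $|s|^{-b}$ has a minorant which is an average of functions $\varphi^\star$ and agrees with it at all aliasing frequencies.

\begin{lemma}\label{Lem:Psi}
There is an even function $\Psi$ with $0<\Psi\le1$, $\int\Psi=1$, and
$$
\Psi(0)=1-\frac1b\,,\qquad\Psi(s)\le\frac{|s|^{-b}}{2b\,\zeta(b)}\,,
$$
which has the following property. For each $\eps>0$ there are $K>0$, a probability measure $\nu$, and functions $\varphi_t$, $t>0$, satisfying the assumptions of Lemma~\ref{Lem:hilbert} with this $K$, such that
$$
\int\varphi_t^\star\dd\nu(t)\le(1+\eps)\,\Psi\,.
$$
\end{lemma}

\begin{proof}
Let $\psi_t$ be the convolution of $\mathbf 1_{[0,1]}$ with $t\,\e^{-t\xi}\,\mathbf 1_{(0,\infty)}(\xi)$. With the hat function $M_2(x)=\max\{0,1-|x|\}$ we have
$$
\psi_t^\star(s)=\frac t2\int_{-1}^1M_2(x)\,\e^{-t|s-x|}\dd x\le\frac{\cosh t-1}t\,\e^{-t|s|}\,.
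$$
For $s\ge0$ the inequality follows from $|s-x|\ge s-x$, and it is an equality for $|s|\ge1$. Since $(\cosh t-1)^{-1}=2\sum_{l\ge1}l\,\e^{-lt}$,
$$
\mathrm d\nu(t):=\frac{t^b\dd t}{2b\,\zeta(b)\,\Gamma(b)\,(\cosh t-1)}
$$
is a probability measure on $(0,\infty)$. Put $\Psi:=\int\psi_t^\star\dd\nu(t)$. Then $\Psi(s)\le|s|^{-b}/(2b\,\zeta(b))$, with equality for $|s|\ge1$.

The function $\Psi$ is the convolution of $M_2$ with a positive probability density. Hence it is Lipschitz continuous, $0<\Psi\le1$, and $\int\Psi=\sum_{l\in\Z}\Psi(l)=1$. The last identity gives $\Psi(0)=1-1/b$. It also follows that $\log\Psi$ has a finite Lipschitz constant $C$ on $\R$.

For $K>C$ let $\rho(\xi):=\frac K2\,\e^{-K|\xi|}$ and $\varphi_t:=\psi_t*\rho$. These functions satisfy the assumptions of Lemma~\ref{Lem:hilbert}, and
$$
\int\varphi_t^\star\dd\nu(t)=\Psi*\rho*\rho\le\Big(\frac K{K-C}\Big)^2\,\Psi\,.
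$$
It remains to take $K$ large.
\end{proof}

\begin{theorem}\label{Thm:poly}
In case \textup{(P)}, define $L$, $P$, and $Q$ by
\begin{equation}\label{eq:balance}
LP=n\,,\qquad Q=2^ac\,L^{1-a}=2b\,\zeta(b)\,d\,P^{-b}\,.
\end{equation}
If $V=V_n=o(P)$, then
$$
e_n\sim\Big(\frac1{a-1}+\frac1b\Big)\,Q\qquad(n\to\infty)\,,
$$
and $s_{P,L}$ has error $(1+o(1))\,e_n$. Eliminating $L$ and $P$ gives the formula in \textup{(C3)}.
\end{theorem}

\begin{proof}
For $|v|\le V$, the three terms in \eqref{eq:upper} are at most $(1+o(1))\,Q/b$, $2Q/n$, and $Q/(a-1)$. This is the upper bound. For the lower bound we may take $V=0$. Fix $\eps>0$ and let $\#X=n$. Note that $L,P\to\infty$ and $Q\to0$. All $o(1)$ terms below are uniform in $X$.

\emph{Step 1: duality.} For Schwartz functions $f$ with $f|_X=0$ we have
$$
|\hat f(0)|\le R(X)\,\max\{\|f/\omega\|_\infty,\ \|\hat f/w\|_\infty\}\,.
$$
Apply the Hahn--Banach theorem to the pairs $(f/\omega,\hat f/w)\in C_0(\R)\times C_0(\R)$. This yields locally finite complex measures $g$ and $h$ such that, for all these $f$,
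\begin{equation}\label{eq:dual}
\hat f(0)=\int f\dd g+\int\hat f\dd h\,,\qquad\int\omega\dd|g|+\int w\dd|h|\le R(X)\,.
\end{equation}

\emph{Step 2: the envelope.} Choose a Schwartz function $\chi_0$ with $\hat\chi_0$ compactly supported such that
$$
\sup_{x\in\R}\,|\chi_0(x)|^2\max\{1,|2x|^a\}<1\,,\qquad\int|\chi_0|^2>1+\frac1{a-1}-\eps\,.
$$
This is possible, since the two inequalities define a nonempty open subset of the Schwartz space, in which bandlimited functions are dense. Put $\chi(x):=\sqrt{Q/L}\,\chi_0(x/L)$. As $Q/L=c\,(L/2)^{-a}$, we have
\begin{equation}\label{eq:chi}
|\chi|^2\le(1+2/L)^a\,\omega\,,\qquad\big|\widehat{|\chi|^2}\big|\le o(1)\,w\,.
\end{equation}
For the second inequality, note that its left-hand side is $\mathcal O(Q)$ and, for large $n$, vanishes outside $[-1,1]$.

\emph{Step 3: the test function.} Let $\tau$ be the sum of the unit mass at $0$, the even part of $|h|$, and $\eps/P$ times Lebesgue measure. Take $K$ and $\varphi_t$ from Lemma~\ref{Lem:Psi}. Averaging over $\nu$, we find $t$ such that $\varphi(\xi):=P^{-1}\varphi_t(\xi/P)$ satisfies
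$$
P\int\varphi^\star\dd\tau\le(1+\eps)\int\Psi\Big(\frac sP\Big)\dd\tau(s)=(1+\eps)\Big(1-\frac1b+\eps+\int\Psi\Big(\frac sP\Big)\dd|h|(s)\Big)\,.
$$
By \eqref{eq:balance} and \eqref{eq:elem},
$$
Q\,\Psi(s/P)\le\min\{Q,\,d\,|s|^{-b}\}\le(1+o(1))\,w(s)\,.
$$
Lemma~\ref{Lem:hilbert} applies with $K/P$ in place of $K$. Its constant satisfies
$$
\Lambda\le\sqrt{Q/L}\,\Big(1+\int_\R(\e^{K|s|/n}-1)\,|\hat\chi_0(s)|\dd s\Big)\,,
$$
so that $n\Lambda^2\le(1+o(1))\,QP$. The resulting function $U$ is real, hence $|\hat U|$ is even. Therefore
\begin{equation}\label{eq:U}
\hat U(0)+\int|\hat U|\dd|h|\le\int|\hat U|\dd\tau\le\big(1+\eps+o(1)\big)\Big(\Big(1-\frac1b+\eps\Big)Q+\int w\dd|h|\Big)\,.
\end{equation}

\emph{Step 4: conclusion.} The function $f:=|\chi|^2-U$ vanishes on $X$ and satisfies $0\le f\le|\chi|^2$. By \eqref{eq:dual},
$$
\int_\R|\chi|^2=\hat U(0)-\int\hat U\dd h+\int f\dd g+\int\widehat{|\chi|^2}\dd h\,.
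$$
Estimating the right-hand side by \eqref{eq:dual}, \eqref{eq:chi}, and \eqref{eq:U}, we arrive at
$$
\Big(1+\frac1{a-1}-\eps\Big)Q\le\big(1+\eps+o(1)\big)\Big(\Big(1-\frac1b+\eps\Big)Q+R(X)\Big)\,.
$$
Use \eqref{eq:fool}, and let first $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{A case in which equispaced nodes are not optimal}

We now show that the conclusion of Theorem~\ref{Thm:poly} about equispaced nodes does not extend to all bands. Consider case (P) with $V=\infty$. Let $N(\eps)$ be the least number of samples with which an error at most $\eps$ can be achieved. Let $N^{\rm eq}(\eps)$ be the same number when the nodes must form a fixed arithmetic progression, of any step and position.

\begin{theorem}\label{Thm:counter}
For each $a>1$ there are $b_0$ and $\vartheta<1$ such that, for all $b\ge b_0$ and $c,d>0$,
$$
\limsup_{\eps\to0}\,\frac{N(\eps)}{N^{\rm eq}(\eps)}\le\vartheta\,.
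$$
\end{theorem}

\begin{proof}
Define $L$ and $P_0$ by $\frac{2^ac}{a-1}\,L^{1-a}=d\,(P_0/2)^{-b}=\eps$.

\emph{Step 1: $N^{\rm eq}(\eps)\ge(1-o(1))\,LP_0$.} Let $X$ be a progression of step $1/P$ containing $x_1$. Fix $0<\delta<1$, and let $\eps$ be small.

Suppose first that $P\le(1-\delta)P_0$. Take an integer multiple $P'$ of $P$ between $\frac12(1-\delta)P_0$ and $(1-\delta)P_0$. Take $\psi$ with $\hat\psi\in C_c^\infty(-1,1)$ and $0\le\hat\psi\le\hat\psi(0)=1$. Then
$$
f(x):=2\,(1+\delta)\,\eps\,\psi(x)\sin\big(\pi P'(x-x_1)\big)
$$
vanishes on $X$, and $\|\hat f\|_\infty=(1+\delta)\,\eps$. On the support of $\hat f$ we have $w\ge((1-\delta)^{-b}-o(1))\,\eps$. Hence $f\in\K$ and $R(X)>\eps$.

Suppose next that $X$ lies in an interval of length $(1-\delta)L$. Let $S$ be the set of points at distance greater than $1$ from this interval, and let $\omega_1(x):=c\,(2+|x|)^{-a}\,\mathbf 1_S(x)$. Then $\int\omega_1\ge((1-\delta)^{1-a}-o(1))\,\eps$. Put $f:=\lambda\,\omega_1*\eta$, where $\eta\in C_c^\infty(-1,1)$ is a probability density and $0<\lambda\le1$ is chosen so that $\eps<\hat f(0)\le2\eps$. Then $f|_X=0$, $|f|\le\omega$, and $|\hat f|\le2\eps\,|\hat\eta|\le w$. Again $R(X)>\eps$.

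Thus $R(X)\le\eps$ forces $\#X\ge(1-\delta)^2LP_0$.

\emph{Step 2: a three-term inequality.} Let $I$ be a set of three consecutive integers containing $0$, and put $\kappa:=3\sqrt3/8<0.65$. We claim that there is $\lambda_I\in(0,1)$ such that every $T(z)=\sum_{l\in I}\gamma_lz^l$ satisfies
\begin{equation}\label{eq:three}
|\gamma_0-\lambda_I\,T(1)|\le\kappa\,\max_{|z|=1}|T(z)|\,.
\end{equation}
For $I=\{-1,0,1\}$, use $\gamma_0=\frac12T(1)+\frac12T(-1)$. For $I=\{0,1,2\}$, express $T(0)$ by Lagrange interpolation at $1$ and $\e^{\pm\ii\phi}$, where $\cos\phi=-\frac13$. The weight of $T(1)$ is $\frac38$, and the other two weights have modulus $3\sqrt3/16$. The third case follows by replacing $z$ by $1/z$.

\emph{Step 3: the cut-off functions.} There are $\chi_1,\chi_2\in C_c^\infty(\R)$, depending only on $a$, with $\chi_1,\chi_2\ge0$, $\chi_1+\chi_2\le1$, $\chi_1=1$ near $0$, and
$$
\vartheta_1:=\frac{a-1}{2^a}\int_\R\frac{1-\chi_1-(1-\kappa)\chi_2}{|x|^a}\dd x<1\,,\qquad
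\vartheta_2:=|\operatorname{supp}\chi_1|+\tfrac13\,|\operatorname{supp}\chi_2|<1\,.
$$
Indeed, take first the indicator functions of $|x|\le\frac12-t$ and of $\frac12-t<|x|\le\frac12+1.9\,t$. They give $\vartheta_2=1-t/15$ and
$$
\vartheta_1=1-2\,(a-1)\big(2.9\,(1-\kappa)-1\big)\,t+\mathcal O(t^2)\,.
$$
This is less than $1$ for small $t>0$, because $2.9\cdot0.35>1$. Now convolve both indicator functions with the same narrow mollifier. Fix $\delta>0$ with $\vartheta:=(1+\delta)\,\vartheta_2<1$, and put $P:=(1+\delta)P_0$.

\emph{Step 4: the algorithm.} Let $f\in\K$ and $f_i(x):=\chi_i(x/L)\,f(x)$. For $|v|>P/2$ we return $0$, with error less than $\eps$.

Let $|v|\le P/2$. Choose $I$ as in Step~2 such that $|v+lP/3|\ge P/2$ for all $l\notin I$. By Poisson summation,
$$
G(x):=\frac3P\sum_{j\in\Z}f_2\Big(x+\frac{3j}P\Big)\,\e^{-2\pi\ii v(x+3j/P)}=\sum_{l\in\Z}\hat f_2\Big(v+\frac{lP}3\Big)\,\e^{2\pi\ii lPx/3}\,.
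$$
We return
$$
\frac1P\sum_{j\in\Z}f_1\Big(\frac jP\Big)\,\e^{-2\pi\ii jv/P}+\lambda_I\,G(0)\,.
$$
This uses the full grid in the centre and every third grid point in two outer zones. The number of samples is at most $\vartheta\,LP_0+\mathcal O(1)$.

From $w(\xi-s)\le(1+|s|)^b\,w(\xi)$ we get $|\hat f_i|\le(\|\hat\chi_i\|_1+o(1))\,w$. Hence, for $b\ge2$ and small $\eps$,
$$
\sigma:=\sum_{l\ne0}|\hat f_1(v+lP)|+\sum_{l\notin I}\Big|\hat f_2\Big(v+\frac{lP}3\Big)\Big|\le C\,d\,(P/2)^{-b}=C\,(1+\delta)^{-b}\,\eps\,,
$$
where $C$ depends only on $\chi_1$ and $\chi_2$. Comparing the first series for $G$ with a Riemann sum gives
$$
\|G\|_\infty\le(1+o(1))\,c\,L^{1-a}\int_\R\chi_2(x)\,|x|^{-a}\dd x\,.
$$
Apply \eqref{eq:three} to the terms $l\in I$ of the second series. The total error is then at most
$$
\|f-f_1-f_2\|_1+\kappa\,\|G\|_\infty+2\sigma\le\big(\vartheta_1+o(1)+2C\,(1+\delta)^{-b}\big)\,\eps\,.
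$$
Choose $b_0\ge2$ with $2C\,(1+\delta)^{-b_0}<1-\vartheta_1$. For $b\ge b_0$ and small $\eps$ the error is less than $\eps$. Together with Step~1 this proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}\rm
For $w(v)=\e^{-s|v|}$ and $|v|<P$ we have $\Delta_P(v)=2\cosh(sv)/(\e^{sP}-1)$. Let $\e^{sP}\ge3$. Then $\Delta_P$ meets $w$ where $\e^{2s|v|}=\e^{sP}-2$. By Theorem~\ref{Thm:line}, the least error on the whole real line among all sampling sets of upper density at most $P$ is
$$
E_P(\infty)=(\e^{sP}-2)^{-1/2}\,.
$$
\end{example}

\begin{example}\rm
Let $b=2$ in case (S) or (E). Classes of this type contain the test functions $M_2$ and $\e^{-2\pi|x|}$ of \cite{PT}. Here $Z_2(\theta)=\pi^2/\sin^2(\pi\theta)-\theta^{-2}$. So $\theta_2\approx0.443$ is the solution of $\sqrt2\,\sin(\pi\theta)=\pi\theta$ in $(0,\frac12)$. The coefficients of $d\,P^{-2}$ compare as follows.
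\begin{center}\small
\begin{tabular}{ll}
\hline
bound of \cite{PT} for $s_{P,L}$ on $[-P/2,P/2]$ & $\pi^2\approx9.87$\\
bound \eqref{eq:upper} for $s_{P,L}$ on $[-P/2,P/2]$ & $\pi^2-4\approx5.87$\\
minimal error on $[-P/2,P/2]$, and on $\R$ & $\theta_2^{-2}\approx5.10$\\
minimal error on a fixed band & $\pi^2/3\approx3.29$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\rm
In case (P), Theorem~\ref{Thm:poly} determines the parameters for a target accuracy $\eps$ on a fixed band. Choose
$$
Q=\frac{(a-1)\,b}{a+b-1}\,\eps\,,\qquad P=\Big(\frac{2b\,\zeta(b)\,d}Q\Big)^{1/b}\,,\qquad L=\Big(\frac{2^ac}Q\Big)^{1/(a-1)}\,,
$$
round $L$ and $P$ up to even integers, and evaluate $s_{P,L}$ by an NFFT as in \cite{PT}. The sampling polynomial has error at most $(1+o(1))\,\eps$. Every deterministic algorithm with error at most $\eps$ needs at least $(1-o(1))\,LP$ samples. For $a=b=2$ the minimal error is $e_n\sim(36\pi^2c^2d)^{1/3}\,n^{-2/3}$.
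\end{example}

\section{Conclusion}\label{sec:concl}

For completely monotone majorants of $\hat f$, the aliasing sum in the Poisson summation formula limits every sampling set of the given density, and the grid attains the resulting bound \eqref{eq:E}. With $n$ samples and polynomial decay of $\hat f$, the sampling polynomial is asymptotically optimal, including the constant, in the situations of Theorems~\ref{Thm:fast} and~\ref{Thm:poly}. On wide bands this requires a frequency cut-off at $\theta_bP$.

We have not determined the asymptotic constant for polynomially decaying $f$ when $V$ is comparable to $P$ or larger. Theorem~\ref{Thm:counter} shows that its determination must in general involve nonequispaced nodes. Our theorems do not cover Gaussian majorants of $\hat f$, which are not completely monotone, nor randomized algorithms.

\begin{thebibliography}{99}\small
\bibitem{Ba} V.\,F.~Babenko. Approximations, widths and best quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. \emph{Anal. Math.}, 13:281--306, 1987.
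\bibitem{CV} E.~Carneiro and J.\,D.~Vaaler. Some extremal functions in Fourier analysis, II. \emph{Trans. Amer. Math. Soc.}, 362:5803--5843, 2010.
\bibitem{CK} H.~Cohn and A.~Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.}, 20:99--148, 2007.
\bibitem{EGK} M.~Ehler, K.~Gr\"ochenig, and A.~Klotz. Quantitative estimates: How well does the discrete Fourier transform approximate the Fourier transform on $\R$? arXiv:2403.03810, 2024.
\bibitem{FH} K.~Fan and A.\,J.~Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 39:117--130, 1954.
\bibitem{KU} D.~Krieg and M.~Ullrich. Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066, 2026.
\bibitem{KV} D.~Krieg and J.~Vyb\'\i ral. New lower bounds for the integration of periodic functions. \emph{J. Fourier Anal. Appl.}, 29:41, 2023.
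\bibitem{La} H.\,J.~Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117:37--52, 1967.
\bibitem{NUWZ} E.~Novak, M.~Ullrich, H.~Wo\'zniakowski, and S.~Zhang. Complexity of oscillatory integrals on the real line. \emph{Adv. Comput. Math.}, 43:537--553, 2017.
\bibitem{Os} K.\,I.~Oskolkov. On optimal quadrature formulas on certain classes of periodic functions. \emph{Appl. Math. Optim.}, 8:245--263, 1982.
\bibitem{PPT} G.~Plonka, D.~Potts, and M.~Tasche. How well do fast discrete trigonometric transforms work for parametric numerical integration? arXiv:2609.15577, 2026.
\bibitem{PT} D.~Potts and M.~Tasche. Computation of the Fourier transform for a continuous integrable function via NFFT. arXiv:2606.22970, 2026.
\bibitem{PW} D.~Potts and L.~Weidensager. Approximating the Fourier transform from non-equispaced discrete samples. arXiv:2608.00260, 2026.
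\bibitem{Su} M.~Sugihara. Optimality of the double exponential formula -- functional analysis approach. \emph{Numer. Math.}, 75:379--395, 1997.
\bibitem{ZN} S.~Zhang and E.~Novak. Optimal quadrature formulas for the Sobolev space $H^1$. \emph{J. Sci. Comput.}, 78:274--289, 2019.
\bibitem{Zh} A.\,A.~Zhensykbaev. Monosplines of minimal norm and the best quadrature formulae. \emph{Russian Math. Surveys}, 36(4):121--180, 1981.
\end{thebibliography}

\end{document}
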